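# Exact Location and Orientation of a Polygonal Facility in the Presence of Polygonal Barriers to Rectilinear Travel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the placement of one finite-size facility among polygonal barriers under the rectilinear metric. The facility is a simple polygon, not necessarily convex, and may be both translated and rotated. Travel is allowed along the boundaries of the barriers and the facility, but not through their interiors. The objective is a nonnegatively weighted sum of user-server and user-user distances. Savaş, Batta and Nagi proved that this objective is piecewise concave for a fixed orientation, and gave a heuristic for the general problem. We solve the general polygonal problem exactly, in time polynomial in the total input size. If the facility has $m$ vertices and there are $n$ users and barrier vertices, an optimum lies among $O(n^5m^{18})$ candidates computed from the geometry and the weights. For rational data, the candidates have algebraic degree at most six. The main step is a polynomial bound on the number of breakpoints of parametric shortest paths. It holds when the edge lengths are positive polynomials of bounded degree in one parameter and the distances satisfy the Kalmanson inequalities for a fixed cyclic order.

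**Keywords:** Facility Location, Barriers to Travel, Polygon Placement, Parametric Shortest Paths.

## 1 Introduction

Savaş, Batta and Nagi (2002) ask where a facility of positive area should stand, and which way it should face, when rectilinear travel must avoid both fixed barriers and the facility itself. Their main result concerns a prescribed orientation: the feasible locations divide into regions on which the total weighted distance is concave. They also study rotation about a prescribed server location. When neither is prescribed they offer a heuristic, and they note that no method with a guarantee of optimality is available. The two decisions do interact. A machine whose loading point must reach into an alcove, for instance, may come closest to its users only by sliding and turning together. We therefore study location and orientation jointly, for polygonal barriers and a polygonal facility.

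For point facilities, Larson and Sadiq (1983) reduce the problem to a finite grid, using the shortest path results of Larson and Li (1981). Batta, Ghose and Palekar (1989) add forbidden regions. For finite-size facilities, Sarkar, Batta and Nagi (2007) treat a center objective with known orientation. Zhang *et al.* (2009) combine the placement of a rectangle with aisle design. Date, Makked and Nagi (2014) give dominance rules that prune the polynomial candidate set for one rectangle in a rectangular layout. Date and Nagi (2024a, 2024b) develop theory and algorithms for several rectangles. In computational geometry, Chazelle (1983) and Avnaim and Boissonnat (1989) find feasible placements of a polygon under translation and rotation, without a travel objective. We take from them the idea of following motions that maintain two contacts.

Along such a motion, distances are given by a parametric shortest path problem. On a graph with $N$ vertices and linear edge lengths, a distance can have $N^{\Theta(\log N)}$ pieces (Gusfield 1980, Carstensen 1983). Gajjar and Radhakrishnan (2019) show that the lower bound persists in undirected planar graphs. They also prove a quasi-polynomial upper bound for edge lengths of bounded degree. Better bounds are known for special classes, such as series-parallel graphs with linear lengths (Correa *et al.* 2017).

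The finite-size placement studies above assume a known orientation or a rectangular layout, and we know of no earlier exact polynomial method for free rotation. The difficulty is greatest for a nonconvex facility with many vertices. Barriers can then lie in its pockets, and a shortest path can leave and rejoin the facility many times. By the lower bound just mentioned, planarity alone does not control these paths. We use instead the fact that all moving vertices lie on the boundary of one obstacle.

Section 2 defines the problem, and §3.1 and §3.2 give preliminaries and an outline. In §3.3 we extend the concavity theorem to location and orientation together (Theorem 1). In §3.4 we prove the breakpoint bound (Theorem 2). In §3.5 we combine these into the exact polynomial algorithm (Theorem 3).

## 2 Problem Definition

The ***barriers*** are finitely many simple polygons with pairwise disjoint interiors. Let $B$ be the union of these interiors. The ***users*** form a finite set $D$ of points outside $B$. The users and barrier vertices are the *fixed nodes*, and $n$ is their number.

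The ***facility*** is a simple polygon with $m$ vertices. One of them is the ***server***. Straight angles are allowed, so the server can be any given boundary point. We describe the facility in a frame with the server at the origin. The *placement* $\ell=[X,\alpha]$ sends a point $v$ of that frame to $X+R_\alpha v$, where $R_\alpha$ is rotation through $\alpha$. Let $H(\ell)$ be the interior of the placed facility. The feasible region is the closed set
$$F=\{\ell: H(\ell)\cap(B\cup D)=\emptyset\}.$$

A *node* is a fixed node or a facility vertex, and an *obstacle* is a barrier or the facility. A path is *free* if it avoids $B\cup H(\ell)$. For $\ell\in F$, the boundary of every obstacle is free, even where two obstacles touch. Length is measured in the norm $\|(x,y)\|=|x|+|y|$, so a slanted segment has the same length as a staircase between its ends. We write $d_\ell(p,q)$ for the least length of a free path between nodes $p$ and $q$.

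Given weights $u_i\ge0$ and $w_{ij}\ge0$, the ***facility placement problem*** is to minimize
$$f(\ell)=\sum_{i\in D}u_i\,d_\ell(i,X)+\sum_{i\in D}\sum_{j\in D}w_{ij}\,d_\ell(i,j)$$
over $\ell\in F$. We assume that some $u_i$ is positive. Otherwise every sufficiently distant placement is optimal.

In running times, an *operation* is an arithmetic operation, a comparison, or the computation of the real roots of a polynomial of degree at most six. For rational data we also consider bit complexity.

## 3 Determining an Optimal Facility Placement

### 3.1 Preliminaries

We begin with three known facts. The first is a version of the nodal path theorem of Larson and Li (1981).

**Result 1:** For $\ell\in F$, any two nodes are joined by a shortest free path that is polygonal and bends only at nodes.

We recall the reason, since our obstacles may touch. A free path of finite length exists, because we can detour along obstacle boundaries. By compactness, we can choose among the shortest free paths one of least Euclidean length. Near a free point that is not a node, the free space is a disc, a half-disc or a diameter, and hence convex. The chosen path is therefore straight there.

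**Result 2:** Let $\ell\in F$ and $d=d_\ell$. If $a,b,c,e$ are facility vertices in cyclic order, then
$$d(a,c)+d(b,e)\ \ge\ \max\{d(a,b)+d(c,e),\ d(a,e)+d(b,c)\}.\tag{1}$$

Indeed, the complement of $H(\ell)$ on the sphere is a closed disc. A free path from $a$ to $c$ must therefore meet a free path from $b$ to $e$, and reconnecting the paths at a common point gives (1). These are the inequalities of Kalmanson (1975). The crossing argument is standard in planar shortest path algorithms; see Fakcharoenphol and Rao (2006).

**Result 3:** Let $\lambda_k(E)$ be the largest number of pieces in the pointwise minimum of at most $E$ univariate polynomials of degree at most $k$. For fixed $k$ and $\varepsilon>0$, we have $\lambda_k(E)=O(E^{1+\varepsilon})$. For $k=4$, the minimum can be computed in $O(E^{1+\varepsilon})$ operations (Sharir and Agarwal 1995).

We also need continuity of the distances.

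**Lemma 1** *For any nodes $p$ and $q$, the function $\ell\mapsto d_\ell(p,q)$ is continuous on $F$.*

**Proof:** Let $\ell_\nu\to\ell$ in $F$. Take a subsequence along which $d_{\ell_\nu}(p,q)$ tends to its lower limit and the paths of Result 1 use one sequence of nodes. Obstacle interiors are open, so the limiting path is free at $\ell$. Hence $d_\ell(p,q)\le\liminf d_{\ell_\nu}(p,q)$.

For the upper limit, Result 1 and the triangle inequality let us assume that the segment $pq$ is free at $\ell$. At $\ell_\nu$, the segment between these nodes meets obstacle interiors in a bounded number of maximal open subsegments. Each has both ends on the boundary of its obstacle. Replace it by the shorter boundary path between these ends. This produces a free path, and we claim that the added length tends to zero.

If not, some sequence of subsegments, all in one obstacle, has added length bounded away from zero. We may assume that they converge in the frame of that obstacle. The limit is a segment, possibly a point, in the closed obstacle. It is free at $\ell$, so it lies in the boundary, and for it the added length is zero. Distance along the boundary of a simple polygon is continuous in its two endpoints, so this is a contradiction. $\square$

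### 3.2 The Approach

We represent a placement by the vector
$$z(\ell)=(X,\cos\alpha,\sin\alpha)\in\mathbb R^4 .$$
The coordinates of every node are affine functions of $z$. We first show that $f$ is piecewise concave in $z$. This confines the search to polynomially many curves. It does not give a finite set, because $(\cos\alpha,\sin\alpha)$ ranges over a circle.

On each curve, after multiplication by a common positive factor, path lengths are piecewise polynomials of degree at most four in $\tan(\alpha/2)$. Result 2 will show that the shortest paths change length formula only polynomially often. Between changes, $f$ can be minimized by solving an equation of degree at most six.

### 3.3 Optimal Placement Candidates for the Facility with Variable Orientation

#### 3.3.1 The nodes keep their coordinate order

The *order pattern* of a placement is the list of signs ($+$, $0$ or $-$) of $x_p-x_q$ and $y_p-y_q$, over all pairs of nodes. Following Larson and Li, we say that $p$ and $q$ *communicate* if $d_\ell(p,q)=\|p-q\|$. The *communication graph* joins each such pair by an edge of length $\|p-q\|$. By Result 1, its shortest path distances are the distances $d_\ell$.

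**Theorem 1** *Let $\mathcal Q\subseteq F$ be a connected set of placements with a common order pattern. Then the communication graph has the same edges throughout $\mathcal Q$. Each edge $pq$ has length $\langle\sigma,p-q\rangle$ for a constant $\sigma\in\{-1,1\}^2$. Consequently, there is a concave piecewise affine function $\varphi$ on $\mathbb R^4$ such that $f(\ell)=\varphi(z(\ell))$ for all $\ell\in\mathcal Q$.*

**Proof:** Let $\delta(\ell)$ be the least nonzero number among all $|x_p-x_q|$ and $|y_p-y_q|$. The same differences are nonzero throughout $\mathcal Q$, so $\delta$ is positive and continuous there.

Fix $p$ and $q$, and let $\eta(\ell)=d_\ell(p,q)-\|p-q\|$. If $\eta(\ell)>0$, the path of Result 1 has two segments that move in opposite directions in one coordinate. Each moves by at least $\delta(\ell)$, so $\eta(\ell)\ge2\delta(\ell)$. By Lemma 1, $\eta/\delta$ is a continuous map from $\mathcal Q$ to $\{0\}\cup[2,\infty)$. Since $\mathcal Q$ is connected, $p$ and $q$ communicate either everywhere or nowhere on it.

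The vector $\sigma$ is read from the order pattern. Each distance is thus the minimum of a fixed finite family of affine functions of $z$. A nonnegative combination of such minima is concave and piecewise affine. $\square$

For fixed $\alpha$, this is the concavity in Theorems 1 and 2 of Savaş *et al.* for polygons, on the somewhat finer regions obtained by drawing traversal lines through every vertex. Here $\alpha$ may vary as well.

#### 3.3.2 The facility keeps two contacts

Triangulate every obstacle without adding vertices. The *fixed lines* are the horizontal and vertical lines through the fixed nodes, together with the lines through the sides of the barrier triangles. The *moving lines* are the lines through the sides of the facility triangles.

For each facility vertex and fixed line, evaluate an affine equation of the line at the vertex. Do the same for each fixed node and moving line, using an equation fixed in the frame of the facility. This gives $O(nm)$ *contact functions* of the form
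$$\langle a(\alpha),X\rangle-b(\alpha).$$
Here $a(\alpha)$ is either $a_0$ or $R_\alpha a_0$ for a constant $a_0\ne0$, and $b$ is a trigonometric polynomial of degree at most one. We also use the $O(m^2)$ *orientation functions* $x_v-x_{v'}$ and $y_v-y_{v'}$, for distinct facility vertices $v,v'$. They depend only on $\alpha$. The *signature* of a placement is the list of signs of all contact and orientation functions.

The signature determines the order pattern. It also determines feasibility. The facility overlaps a barrier exactly when two of their triangles have a common interior point. Two triangles have disjoint interiors exactly when a side line of one has all vertices of the other weakly on its outer side. Finally, whether a user lies in $H(\ell)$ depends only on its signs relative to the moving lines.

**Lemma 2** *An optimal placement exists. At some optimal placement, two contact functions vanish whose vectors $a_1(\alpha)$ and $a_2(\alpha)$ are linearly independent.*

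**Proof:** The function $f$ is continuous on the nonempty closed set $F$, and it tends to infinity with $\|X\|$. Hence it has a minimum. Fix an optimal orientation $\alpha$, and let $X^*$ be the lexicographically least optimal location for it.

Suppose the vectors $a(\alpha)$ of the contact functions that vanish at $X^*$ do not span the plane. Then these functions all vanish on a line through $X^*$. On a short segment of this line with midpoint $X^*$, the signature is constant. The segment is therefore feasible, and $f$ is concave on it by Theorem 1. A concave function that is minimized at the midpoint of a segment is constant on the segment. One endpoint then contradicts the choice of $X^*$. $\square$

Take two contact functions for which $\Delta(\alpha)=\det(a_1(\alpha),a_2(\alpha))$ is not identically zero. If both vectors rotate, or neither does, $\Delta$ is constant. So $\Delta$ always has trigonometric degree at most one. Where $\Delta\neq0$, the two functions have a unique common zero $X(\alpha)$. We call $\alpha\mapsto[X(\alpha),\alpha]$ a *contact curve*. By Cramer's rule, $\Delta X$ has trigonometric degree at most two.

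Along this curve, $\Delta$ times any contact function has trigonometric degree at most three. It either vanishes identically or has at most six zeros. Cut the circle of orientations at $\alpha=\pi$, at the zeros of $\Delta$, and at the isolated zeros of all contact and orientation functions. We call the resulting open pieces of the curve *tracks*. The signature is constant on a track, so the track is entirely feasible or entirely infeasible. The total number of cuts and tracks is
$$O\big(n^2m^2(nm+m^2)\big)=O(n^3m^4).\tag{2}$$

On a track we use the parameter $\tau=\tan(\alpha/2)$ and the positive factor $\mu=(1+\tau^2)^2|\Delta|$. The sign of $\Delta$ is constant on the track. Hence *$\mu$ times any affine function of $z$ is a polynomial in $\tau$ of degree at most four.*

### 3.4 Parametric Shortest Paths under the Kalmanson Inequalities

This section does not use the geometry. Let $G$ be a connected undirected multigraph without loops. It has $E$ edges and $m\ge2$ vertices, arranged in a fixed cyclic order. Each edge length is a real polynomial in $\tau$ of degree at most $k$, positive on an open interval $\Lambda$. We assume that the shortest path distance $d$ satisfies (1) for every $\tau\in\Lambda$.

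A point of $\Lambda$ is a *breakpoint* of $d(s,t)$ if this distance is not a single polynomial on any neighborhood of the point. Our aim is to count breakpoints. Put
$$\lambda=\lambda_k(E),\qquad C=(k+1)(8k+10).$$

Call $\tau$ *generic* if it is not a root of any nonzero polynomial that is an integer combination of edge lengths. Only countably many points are not generic. An *envelope* is a minimum of finitely many sums of edge lengths. At a generic point, all sums that attain the minimum are the same polynomial, which we call the *formula* of the envelope there. Every formula bounds its envelope from above on all of $\Lambda$.

For an envelope $h$ and a set $T$ of generic points, let $r(h,T)$ be the least number of intervals in a partition of $\Lambda$ with the following property: within each interval, $h$ has the same formula at all points of $T$. Shrinking $T$ cannot increase $r(h,T)$.

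**Lemma 3** *For envelopes and sets of generic points, the following hold.*

*(i) If $h=h_1+h_2-h_3$ on $T$, then $r(h,T)\le r(h_1,T)+r(h_2,T)+r(h_3,T)$.*

*(ii) $r(h,T_1\cup T_2)\le(k+1)\big(r(h,T_1)+r(h,T_2)\big)$.*

*(iii) If at each point of $T$ the value of $h$ is the length of some edge, then $r(h,T)\le\lambda$.*

**Proof:** (i) At a generic point, the identity between values is an identity between formulas. Take the common refinement of the three partitions.

(ii) Take the common refinement of the two partitions. Suppose that, in one of its intervals, $h$ has formula $P_1$ on $T_1$ and a different formula $P_2$ on $T_2$. Both bound $h$ from above. Within this interval we thus have $P_1<P_2$ on $T_1$ and $P_2<P_1$ on $T_2$. Cutting at the at most $k$ roots of $P_1-P_2$ separates the two sets.

(iii) The formulas that occur on $T$ are edge lengths, and $h$ equals their minimum on $T$. $\square$

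An *arc* is a sequence of distinct consecutive vertices in the cyclic order. We number the vertices of an arc by consecutive integers. On every arc, (1) and the triangle inequality show that $h=d$ satisfies
$$h(a,a)=0,\qquad h(a,c)+h(b,e)\ge h(a,e)+h(b,c)\quad(a\le b\le c\le e).\tag{3}$$
The case $b=c$ of (3) is the triangle inequality for increasing triples. We say that $v$ is *between* $s$ and $t$ for $h$ if $h(s,t)=h(s,v)+h(v,t)$.

**Lemma 4** *Let $h$ satisfy (3), and let $s\le a\le v\le b\le t$. If $v$ is between $s$ and $t$, then $v$ is between $a$ and $b$, and*
$$h(s,t)=h(s,b)+h(a,t)-h(a,b).\tag{4}$$

**Proof:** Inequality (3) for $s,v,b,t$ gives $h(s,b)\ge h(s,v)+h(v,b)$. Inequality (3) for $s,a,v,b$ then gives $h(a,b)\ge h(a,v)+h(v,b)$. The triangle inequality makes this an equality. The same conclusion applies to the pairs $(s,b)$ and $(a,t)$. Expanding all four terms through $v$ proves (4). $\square$

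The vertex $v$ does not appear in (4), and this is what makes the identity useful. Gusfield's halving argument distinguishes all possible middle vertices, and so loses a factor proportional to the number of vertices at each level. With (4) we will lose only a constant factor.

#### 3.4.1 Shortest paths stay within one arc

An arc $A$ is *self-contained* at $\tau$ if every two of its vertices are joined by a shortest path of $G$ with all vertices in $A$. A subarc of such an arc need not be self-contained, so we cannot recurse on $d$ directly. We use a covering function instead. It is an instance of the standard monotonization of a submodular function (see Fujishige 2005).

Fix an arc $A$ from $s$ to $t$. Regard an edge with both ends in $A$, say $p<q$, as the real interval $[p,q]$. For $a<b$ in $A$, let $g(a,b)$ be the least total length of a set of such edges whose intervals cover $[a,b]$. Put $g(a,a)=0$. If $A$ is self-contained for at least one $\tau$, then covers exist, and each $g(a,b)$ is an envelope.

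**Lemma 5** *If $A$ is self-contained at $\tau$, then at this $\tau$*
$$g(a,b)=\min\{d(p,q): s\le p\le a,\ b\le q\le t\}.\tag{5}$$
*In particular $g(s,t)=d(s,t)$. Moreover, $g$ satisfies (3).*

**Proof:** For an interval $P=[p,q]$, write $d(P)=d(p,q)$. If $P$ and $P'$ intersect, then
$$d(P\cup P')+d(P\cap P')\le d(P)+d(P').\tag{6}$$
This is an equality for nested intervals, and it follows from (3) otherwise.

Both sides of (5) vanish if $a=b$, so let $a<b$. The edges of a shortest $p$–$q$ path within $A$ cover $[p,q]$. This proves "$\le$". Conversely, every interval of an optimal cover meets $[a,b]$, so their union is an interval $[p,q]\supseteq[a,b]$. Merge intersecting intervals one at a time, using (6). It follows that $d(p,q)$ is at most the length of the cover.

To prove (3) for $g$, take intervals $P\supseteq[a,c]$ and $P'\supseteq[b,e]$ that attain (5). Their union contains $[a,e]$ and their intersection contains $[b,c]$. Now apply (6) and (5). $\square$

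**Lemma 6** *Let $T$ be the set of generic points at which the arc $A$ from $s$ to $t$ is self-contained. Then $r(d(s,t),T)\le\lambda m^{\log_2C}$.*

**Proof:** We may assume $T\ne\emptyset$. For $i<j$ in $A$, let $\omega(i,j)$ be the least length of a single edge within $A$ that covers $[i,j]$, or $\infty$ if there is none. Thus $g(i,j)\le\omega(i,j)$.

Let $U=[a,b]$ and $V=[c,e]$ be subarcs with $b<c$. Let $T(U,V)$ be the set of $\tau\in T$ at which
$$g(a,e)=g(a,i)+\omega(i,j)+g(j,e)\quad\text{for some } i\in U,\ j\in V,\tag{7}$$
and put $\rho(U,V)=r(g(a,e),T(U,V))$.

*If $c=b+1$, then $T(U,V)=T$.* To see this, take an optimal cover of $[a,e]$ and an edge $[p,q]$ in it that contains $[b,c]$. Put $i=\max(p,a)$ and $j=\min(q,e)$. No other edge of the cover meets both $[a,i)$ and $(j,e]$, since it would make $[p,q]$ redundant. The other edges therefore contain disjoint covers of $[a,i]$ and $[j,e]$, where a one-point interval needs no edge. This gives "$\ge$" in (7), and the triangle inequality gives "$\le$".

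We now prove by induction on $\nu\ge0$ that
$$\rho(U,V)\le\lambda C^\nu\quad\text{if $U$ and $V$ each have at most $2^\nu$ vertices.}\tag{8}$$
For $\nu=0$, equation (7) reads $g(a,e)=\omega(a,e)$, and Lemma 3(iii) applies.

Let $\nu\ge1$ and $\beta=\lambda C^{\nu-1}$. A subarc $[p,q]$ with at most $2^\nu$ vertices is either a single vertex or the union of two adjacent subarcs with at most $2^{\nu-1}$ vertices each. The induction hypothesis therefore gives
$$r(g(p,q),T)\le\beta.\tag{9}$$

Split $U$ into $U_1=[a,a'-1]$ and $U_2=[a',b]$, each with at most $2^{\nu-1}$ vertices. Let $\tau\in T(U,V)$, with $i,j$ as in (7). If $i\in U_1$, then $\tau\in T(U_1,V)$.

Suppose that $i\in U_2$. By (7) and the triangle inequality, $i$ is between $a$ and $e$ for $g$, and $g(i,e)=\omega(i,j)+g(j,e)$. By Lemma 5 we may apply Lemma 4 to $g$. It shows that $i$ is between $a'$ and $e$, so $\tau\in T(U_2,V)$. It also gives
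$$g(a,e)=g(a,b)+g(a',e)-g(a',b).$$
Apply Lemma 3(i) and (9) to the points with $i\in U_2$, and then Lemma 3(ii) to the two cases. We obtain
$$\rho(U,V)\le(k+1)\big(\rho(U_1,V)+\rho(U_2,V)+2\beta\big).$$
Now split $V$ and use the same argument with the order reversed. Together with the induction hypothesis, it bounds each of $\rho(U_1,V)$ and $\rho(U_2,V)$ by $4(k+1)\beta$. Hence
$$\rho(U,V)\le(k+1)\big(8(k+1)+2\big)\beta=C\beta.$$
If $U$ or $V$ is a single vertex, its split is omitted and the bound only improves. This proves (8).

Finally, split $A$ into two adjacent halves and apply (8) with $\nu=\lceil\log_2m\rceil-1$. The lemma follows because $d(s,t)=g(s,t)$ on $T$. $\square$

#### 3.4.2 Shortest paths may use both arcs

Distinct vertices $s$ and $t$ are the ends of two arcs, $A$ and $A'$. Call an $s$–$t$ path *two-sided* if it visits an internal vertex of each. In this subsection, betweenness refers to $d$.

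**Lemma 7** *If no shortest $s$–$t$ path at $\tau$ is two-sided, then $A$ or $A'$ is self-contained at $\tau$.*

**Proof:** Number $A$ from $s$ to $t$, and let $p<q$ in $A$. Suppose that an internal vertex $u$ of $A'$ is between $p$ and $q$. Apply Lemma 4 on the arc that runs from $q$ through $t$, $u$ and $s$ to $p$. It shows that
$$u\text{ is between }p'\text{ and }q'\quad\text{whenever } s\le p'\le p,\ q\le q'\le t.\tag{10}$$
In particular, if no internal vertex of $A'$ is between $s$ and $t$, then $A$ is self-contained. The same holds with the arcs exchanged. We may therefore assume that some internal vertex $v$ of $A$ is between $s$ and $t$. We show that $A$ is then self-contained.

Let $v\le p<q$. If a shortest $p$–$q$ path visited an internal vertex $u$ of $A'$, then $u$ would be between $v$ and $t$ by (10). There would be a shortest walk through $s,v,u,t$ in this order. Edge lengths are positive, so this walk would be a two-sided shortest path. Hence every shortest $p$–$q$ path stays in $A$. The case $p<q\le v$ is symmetric.

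If $p<v<q$, then $v$ is between $p$ and $q$ by Lemma 4. We concatenate shortest paths from the two previous cases. $\square$

**Theorem 2** *Let a connected undirected multigraph have $m$ cyclically ordered vertices and $E$ edges. Suppose that its edge lengths are polynomials of degree at most $k$, positive on an open interval $\Lambda$, and that its distances satisfy (1) throughout $\Lambda$. Then at most*
$$(k+1)\,\lambda_k(E)\,m^{2+\log_2((k+1)(8k+10))}$$
*points of $\Lambda$ are breakpoints of some distance.*

**Proof:** Let $\tau_0$ be such a point. Among the pairs whose distance has a breakpoint at $\tau_0$, choose one, $\{s,t\}$, with the least distance at $\tau_0$. Charge $\tau_0$ to this pair.

There are finitely many simple paths. We can therefore choose an open interval $W\ni\tau_0$ that contains no other breakpoint of any distance, and such that every path that is shortest somewhere in $W$ is shortest at $\tau_0$.

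We claim that no shortest $s$–$t$ path at a generic point $\tau_1\in W$ is two-sided. Suppose that $P$ is such a path, and that it visits $u$ and later $v$, which are internal vertices of opposite arcs. Since $P$ is shortest at $\tau_0$, each of $d(s,v)$, $d(u,t)$ and $d(u,v)$ is smaller than $d(s,t)$ there. By the choice of $\{s,t\}$, these three distances have no breakpoint in $W$. At the generic point $\tau_1$ they equal the lengths of the corresponding subpaths of $P$, so they do so throughout $W$.

The vertices $s,u,t,v$ are in cyclic order. By (1),
$$d(s,t)\ \ge\ d(s,v)+d(u,t)-d(u,v)\ =\ \text{length}(P)\qquad\text{throughout } W.$$
Thus $d(s,t)$ is a single polynomial on $W$. This contradiction proves the claim.

Let $T$ and $T'$ be the sets of generic points at which $A$ and $A'$, respectively, are self-contained. By the claim and Lemma 7, $T\cup T'$ contains every generic point of $W$. The formulas of $d(s,t)$ on the two sides of $\tau_0$ differ. So $\tau_0$ is a division point of every partition allowed in the definition of $r(d(s,t),T\cup T')$. By Lemmas 3(ii) and 6, at most $2(k+1)\lambda m^{\log_2C}$ points are charged to $\{s,t\}$. There are fewer than $m^2/2$ pairs. $\square$

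### 3.5 An Exact Method for the Placement Problem and Its Complexity

We return to the facility and apply Theorem 2 on each feasible track.

**Lemma 8** *A feasible track can be divided into $O(n^2m^{14})$ intervals on each of which $\Delta f$ is a trigonometric polynomial of degree at most two. The intervals and polynomials can be computed in $O(n^3m^{15})$ operations.*

**Proof:** By Theorem 1, the communication graph is fixed along the track. Call a path in it a *route* if all its internal nodes are fixed nodes. A route between distinct facility vertices $v$ and $v'$ has length
$$\langle\sigma,v\rangle+\langle\sigma',v'\rangle+c .$$
Here $v$ and $v'$ stand for the current positions, while $\sigma,\sigma'\in\{-1,1\}^2$ and $c$ are constant. For each choice of $v,v',\sigma,\sigma'$ that occurs, keep one route with the least $c$.

The kept routes are the edges of a connected multigraph $G$ on the facility vertices, with $E\le8m^2$. Its distances are the distances $d_\ell$. Multiply all lengths by $\mu$. The edge lengths become positive polynomials of degree at most four, and (1) holds by Result 2. For $k=4$ we have $C=210$ and $\log_2C<7.72$. By Theorem 2 and Result 3, the distances in $G$ have $O(m^{11.8})$ breakpoints in all.

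Consider an interval between consecutive breakpoints and a pair of users. A shortest path between them either contains no facility vertex, in which case its length is constant, or has a first facility vertex $v$ and a last one $v'$. In the second case it consists of a route to $v$, a shortest $v$–$v'$ path, and a route from $v'$. As above, at most four routes need to be kept for each user and facility vertex. So $\mu$ times the distance between the users is a minimum of $O(m^2)$ polynomials of degree at most four. The same holds for a user and the server.

By Result 3, each of these $O(n^2)$ minima has $O(m^{2.1})$ pieces. Overlaying them divides the whole track into $O(n^2m^{13.9})$ intervals. On each interval $f$ is an affine function of $z$, so $\Delta f$ has the stated form.

To compute the division, choose a point of the track and test each segment between nodes against the open triangles and open diagonals of the obstacles. An all-pairs shortest path computation then gives the communication graph. A second one, on the fixed nodes alone, gives the kept routes after minimizing over their first and last edges in turn. This takes $O((n+m)^3)$ operations.

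Next we sweep $\tau$ from left to right, in the manner of Karp and Orlin (1981). Compare polynomials by their values immediately to the right of the current point. With this comparison, the Floyd–Warshall algorithm finds the polynomials $P_{ab}$ that give the scaled distances in $G$ there. These are lengths of walks. They remain the distances exactly as long as
$$P_{ab}+\text{length}(e)-P_{ac}\ge0$$
for every vertex $a$ and every edge $e=bc$, taken in both directions. The next breakpoint is therefore the first point at which one of these $O(m^3)$ polynomials changes sign. Each step costs $O(m^3)$ operations, and the sweep costs $O(m^{14.8})$.

Finally, compute the user distances by Result 3, sort their breakpoints, and update the weighted sum at each. This takes $O(n^2m^{13.9}\log(nm))$ operations. All three costs are $O(n^3m^{15})$. $\square$

**Theorem 3** *Consider the placement problem of §2, for a simple polygonal facility with $m$ vertices, polygonal barriers, $n$ fixed nodes and nonnegative weights. A set of $O(n^5m^{18})$ feasible placements that contains a global optimum over all locations and orientations can be computed, and an optimum selected from it, in $O(n^6m^{19})$ operations.*

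*For rational data, the algorithm runs in time polynomial in the binary input length. For each candidate, the coordinates of $X$, the numbers $\cos\alpha$ and $\sin\alpha$, and the objective value then lie in one real number field of degree at most six.*

**Proof:** Construct all contact curves, cuts and tracks. Test the feasibility of a track at one of its points, and divide each feasible track as in Lemma 8. Take the following candidates:

1. the feasible placements at cuts where $\Delta\ne0$;
2. the division points within feasible tracks;
3. in each open interval of a division, the stationary points of $f$, or one point of the interval if $f$ is constant on it.

On an interval as in item 3, we have $f=\psi/\Delta$, where $\psi$ has trigonometric degree at most two. The numerator $\psi'\Delta-\psi\Delta'$ of the derivative has trigonometric degree at most three. Unless $f$ is constant, the interval thus contributes at most six points.

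By Lemma 2, some optimum lies on a contact curve at a point where $\Delta\ne0$. If it is not listed in item 1 or 2, it lies in an open interval of a feasible track, and the derivative of $f$ vanishes there. Item 3 then lists it or a placement with the same value.

At a cut, we test feasibility and evaluate $f$ directly by Result 1, in $O((n+m)^3)$ operations. At the other candidates we use the formula for $f$. The two bounds now follow from (2) and Lemma 8.

Suppose the data are rational. Every polynomial used has rational coefficients of polynomial bit length, because each coefficient is obtained from sums of polynomially many products of boundedly many input numbers. Every cut, division point and isolated stationary point either has $\alpha=\pi$, or has a value of $\tau$ that is a root of a nonzero such polynomial of degree at most six. By root separation, the sample points in tracks and intervals can be chosen with rational $\tau$ of polynomial bit length.

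The quantities $X$, $\cos\alpha$, $\sin\alpha$ and $f$ are rational when $\alpha=\pi$, and lie in $\mathbb Q(\tau)$ otherwise. The algorithm only computes within one such field at a time, or compares numbers from two of them. These steps take polynomial time for algebraic numbers of bounded degree and polynomial bit length. $\square$

The same analysis applies to a prescribed server location.

**Corollary 1** *In the setting of Theorem 3, fix the server location $X_0$. The feasible orientations can be divided into $O(n^3m^{16})$ points and intervals on each of which $f$ is monotone. If a feasible orientation exists, an optimal one can be found in polynomially many operations.*

**Proof:** Use the single curve $X(\alpha)=X_0$, with $\Delta=1$. It has $O(nm+m^2)$ tracks. Apply Lemma 8, subdivide at the isolated stationary points, and evaluate the candidates as above. $\square$

For polygons, this gives Theorem 3 of Savaş *et al.* with a polynomial bound in place of finiteness. We have not used their proof, which passes from monotonicity of individual terms to monotonicity of their sum.

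Our candidates depend on the weights through the stationary points. In contrast with the point facility problem, some such dependence is unavoidable.

**Proposition 1** *There is a layout with one barrier, two users and a square facility for which no finite set of placements contains an optimum for every choice of weights.*

**Proof:** Let the barrier be $[-2,2]\times[0,3]$ with the alcove $(-1,1)\times[0,2)$ removed. Put users at $(-1,2)$ and $(1,2)$, with weights $u_1=(1-\theta)/2$ and $u_2=(1+\theta)/2$, where $0<\theta<1$. Let all $w_{ij}=0$. The facility is a square of side 10 with the server at a corner.

Suppose the server $X=(x,y)$ satisfies $|x|\le1$ and $0<y\le2$. Both sides of the square at $X$ must leave the alcove through the opening $[-1,1]\times\{0\}$. The opening therefore subtends at least a right angle at $X$, so $x^2+y^2\le1$. Bounding each distance below by the norm gives
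$$f\ \ge\ 3-\theta x-y\ \ge\ 3-\sqrt{1+\theta^2}.$$
Equality requires $X=(\theta,1)/\sqrt{1+\theta^2}$. It is attained there when the two sides pass through $(-1,0)$ and $(1,0)$, since this placement is feasible and the segments from $X$ to the users are free.

For any other server location, a path from either user must reach the line $y=0$. Then $f\ge2>3-\sqrt{1+\theta^2}$. The optimal server location is thus unique, and it is different for each $\theta$. $\square$

## 4 Conclusion

We have solved the finite-size facility placement problem exactly, with location and orientation both free, for one simple polygon among polygonal barriers. The objective is piecewise concave in the location together with the cosine and sine of the orientation. Some optimum lies on one of polynomially many contact curves. Along each curve, the cyclic order of the facility vertices limits the distances to polynomially many breakpoints. This yields a polynomial candidate set, which must in general depend on the weights.

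The exponents in Theorem 3 are large, and we have not tried to minimize them. The theorem establishes polynomial solvability and makes no claim of practical speed. It does not cover the curved shapes allowed by Savaş *et al.*, the center objective, or several independently rotating facilities. Extending the method to the last two would appear to require a version of Theorem 2 with more than one parameter.

## References

[1] Avnaim, F. and Boissonnat, J.-D., "Polygon Placement under Translation and Rotation," *RAIRO Informatique Théorique et Applications*, **23**, 5-28, 1989.

[2] Batta, R., Ghose, A., and Palekar, U.S., "Locating Facilities on the Manhattan Metric with Arbitrarily Shaped Barriers and Convex Forbidden Regions," *Transportation Science*, **23**, 26-36, 1989.

[3] Carstensen, P.J., *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

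[4] Chazelle, B., "The Polygon Containment Problem," *Advances in Computing Research*, **1**, 1-33, 1983.

[5] Correa, J., Harks, T., Kreuzen, V.J.C., and Matuschke, J., "Fare Evasion in Transit Networks," *Operations Research*, **65**, 165-183, 2017.

[6] Date, K., Makked, S., and Nagi, R., "Dominance Rules for the Optimal Placement of a Finite-Size Facility in an Existing Layout," *Computers & Operations Research*, **51**, 182-189, 2014.

[7] Date, K. and Nagi, R., "Optimal Placement of Multiple Finite-Size Rectangular Facilities in an Existing Layout," *International Journal of Production Research*, **62**, 7-23, 2024a.

[8] Date, K. and Nagi, R., "Optimal and Heuristic Solutions for Placing Multiple Finite-Size Rectangular Facilities in an Existing Layout," *International Journal of Production Research*, **62**, 24-44, 2024b.

[9] Fakcharoenphol, J. and Rao, S., "Planar Graphs, Negative Weight Edges, Shortest Paths, and Near Linear Time," *Journal of Computer and System Sciences*, **72**, 868-889, 2006.

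[10] Fujishige, S., *Submodular Functions and Optimization*, 2nd edition, Elsevier, Amsterdam, 2005.

[11] Gajjar, K. and Radhakrishnan, J., "Parametric Shortest Paths in Planar Graphs," *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*, 2019; arXiv:1811.05115.

[12] Gusfield, D., *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[13] Kalmanson, K., "Edgeconvex Circuits and the Traveling Salesman Problem," *Canadian Journal of Mathematics*, **27**, 1000-1010, 1975.

[14] Karp, R.M. and Orlin, J.B., "Parametric Shortest Path Algorithms with an Application to Cyclic Staffing," *Discrete Applied Mathematics*, **3**, 37-45, 1981.

[15] Larson, R.C. and Li, V.O.K., "Finding Minimum Rectilinear Distance Paths in the Presence of Barriers," *Networks*, **11**, 285-304, 1981.

[16] Larson, R.C. and Sadiq, G., "Facility Locations with the Manhattan Metric in the Presence of Barriers to Travel," *Operations Research*, **31**, 652-669, 1983.

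[17] Sarkar, A., Batta, R., and Nagi, R., "Placing a Finite Size Facility with a Center Objective on a Rectangular Plane with Barriers," *European Journal of Operational Research*, **179**, 1160-1176, 2007.

[18] Savaş, S., Batta, R., and Nagi, R., "Finite-Size Facility Placement in the Presence of Barriers to Rectilinear Travel," *Operations Research*, **50**, 1018-1031, 2002.

[19] Sharir, M. and Agarwal, P.K., *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, Cambridge, 1995.

[20] Zhang, M., Savaş, S., Batta, R., and Nagi, R., "Facility Placement with Sub-Aisle Design in an Existing Layout," *European Journal of Operational Research*, **197**, 154-165, 2009.
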